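\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper]{geometry}

\swapnumbers
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\G}{\mathbb G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cF}{\mathcal F}
\newcommand{\cE}{\mathcal E}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\scapro}[2]{\langle #1,#2\rangle}
\newcommand{\jb}[1]{\langle #1\rangle}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Op}{Op}
\DeclareMathOperator{\tr}{tr}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\renewcommand{\phi}{\varphi}
\renewcommand{\le}{\leqslant}
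\renewcommand{\ge}{\geqslant}

\begin{document}

\title{A Donsker Theorem for the Jump Measure of a Markov Process}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Markov process on the $d$-dimensional torus with an unknown state-dependent jump kernel, possibly of infinite activity, is observed $n$ times at a fixed time step. An estimator $\hat J_n$ of its stationary jump measure $J$ is constructed from the logarithm of the empirical transition operator. The kernel is assumed to be positive, smooth off the diagonal with at most a Gamma-type singularity on it, and free of aliasing. It is proved that, away from the diagonal, $\sqrt n(\hat J_n-J)$ satisfies an efficient functional central limit theorem over every bounded class of functions for which any regular estimator exists. These classes are characterised by an explicit weighted wavelet norm, which shows that the difficulty of estimation is governed by the less active of the two endpoints of a jump. If the process at $x$ makes about $a(x)\log(1/r)$ jumps larger than $r$ per time step, the threshold for the distribution function of the jump sizes is $\min(a(x),a(y))=1/2$, and for the flux between two regions it is $1/a(x)+1/a(y)=2$. The proof rests on a pseudo-local inversion of the derivative of the operator exponential.

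\medskip
\noindent\textit{MSC 2020 subject classification}: Primary: 62M05; Secondary: 60F17, 60J76, 47G30.

\noindent\textit{Key words and phrases: uniform central limit theorem, L\'evy kernel, low-frequency observations, semiparametric efficiency, pseudo-differential operators of variable order.}
\end{abstract}

\section{Introduction}

By Donsker's theorem the empirical distribution function of $n$ independent observations, centred and multiplied by $\sqrt n$, converges in law to a Brownian bridge. Nickl and Rei\ss\ (2012) found a counterpart for jumps that are never seen individually. They observe a L\'evy process at times $0,\Delta,\dots,n\Delta$ with $\Delta$ fixed, so that an increment may be the sum of infinitely many jumps, and prove a functional central limit theorem at rate $1/\sqrt n$ for an estimator of the distribution function of the L\'evy measure. The small jumps blur the large ones, and there must not be too many of them. For a Gamma process with shape parameter $\alpha$ the threshold is $\alpha\Delta=1/2$.

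In the present article the increments are no longer independent. We observe, again at a fixed time step, a stationary Markov process $X$ that jumps from $x$ into $dy$ at an unknown rate $\nu(x,y)\,dy$. The L\'evy measure is replaced by the jump measure
\[
J(F)=\E\sum_{0<s\le1}F(X_{s-},X_s),
\]
where $F$ vanishes near the diagonal. There is now no L\'evy--Khintchine formula, the eigenfunctions of the transition operator are unknown, and the amount of blurring changes from place to place. For smooth kernels on a torus we nevertheless determine exactly the classes of functions $F$ over which a Donsker theorem is possible. One data-driven estimator is efficient over all of them.

The answer contains an effect that L\'evy processes cannot show. A jump from $x$ to $y$ at time $s\in(0,\Delta)$ is blurred by the small jumps near $x$ for a time $s$, and by those near $y$ for a time $\Delta-s$. Some jumps occur close to an observation time, so that the process spends almost the whole interval at the quieter endpoint. These jumps carry the information on fine scales. Hence the degree of ill-posedness is the \emph{minimum} of the activities at the two endpoints, and the rate $1/\sqrt n$ is compatible with arbitrarily large activity at one of them.

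\medskip

Let us place this result in the literature. For L\'evy processes the theory began with the compound Poisson case, see Buchmann and Gr\"ubel (2003) and later Coca (2018) and Nickl and S\"ohl (2019). Trabs (2015) proved that the estimator of Nickl and Rei\ss\ (2012) is efficient, and Nickl et al.\ (2016) treated $\Delta\to0$. Low-frequency methods exist for L\'evy-driven Ornstein--Uhlenbeck processes (Jongbloed et al.\ 2005) and for affine processes (Belomestny 2011), where the characteristic function is still explicit. General state-dependent kernels have been estimated from continuous or high-frequency data, in which large jumps are visible: see Greenwood and Wefelmeyer (1994), Ueltzh\"ofer (2013) and Mies (2021). At low frequency, finite state spaces are treated by Bladt and S\o rensen (2005) and scalar diffusions by Gobet et al.\ (2004). We use a projection estimator of the transition operator as in the last paper. Taking its logarithm is a familiar idea, see for instance Mauroy and Gon\c calves (2020) for deterministic dynamics. We are not aware of an earlier Donsker theorem or information bound for a general state-dependent jump kernel on a continuous state space at low frequency.

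\medskip

The main difficulty of the proof is to invert
\begin{equation}\label{EqT}
T=\int_0^\Delta P_s^*\otimes P_{\Delta-s}\,ds,
\end{equation}
where $(P_s)$ is the transition semigroup and $(P_s^*)$ that of the time-reversed process. This is the adjoint of the derivative of the operator exponential, and it takes the place of convolution with the law of an increment. It acts in two variables and smooths by a position-dependent amount in each. Its inverse must be controlled in $L^2$ of the law of $(X_0,X_\Delta)$, which can have an unbounded density near the diagonal or even charge it. As in Nickl and Rei\ss\ (2012), the remedy is pseudo-locality: the inverse must not move the singularities of $F$ onto those of the observation law. We show that the generator is a diagonal matrix in a wavelet basis up to an almost diagonal remainder, and deduce the exact range of $T$ in a scale of Sobolev spaces of variable order. This yields the information bound and pseudo-locality together. As with the smoothed empirical processes of Gin\'e and Nickl (2008), regularisation then gives tightness, here as soon as the Gaussian limit exists.

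Section \ref{SecSetting} describes the model and the estimator and states the theorem. Section \ref{SecDisc} discusses the assumptions and the thresholds for distribution functions. All proofs are in Section \ref{SecProof}.

\section{The Setting and Main Result}\label{SecSetting}

Let $\T^d=\R^d/\Z^d$, with distance $|x-y|$. We write $A\lesssim B$ for an inequality up to a constant and $A\sim B$ if it holds in both directions. Unmarked norms and inner products are those of $L^2$ for Lebesgue measure. Consider the generator
\[
Af(x)=\int_{\T^d}(f(y)-f(x))\,\nu(x,y)\,dy,\qquad f\in C^\infty(\T^d).
\]

\begin{assumption}\label{Ass}
The kernel $\nu$ and the time step $\Delta>0$ satisfy:
\begin{enumerate}
\item[(a)] $\nu$ is smooth off the diagonal, and $|\partial_x^\beta\partial_z^{\beta'}[\nu(x,x+z)]|\le C_{\beta,\beta'}|z|^{-d-|\beta'|}$ for all multi-indices $\beta,\beta'$;
\item[(b)] $\inf\nu>0$;
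\item[(c)] for some $\omega<\pi$ the $L^2$-closure of $A$ has resolvents $(z-\Delta A)^{-1}$ that are uniformly bounded on $\{|\Im z|\ge\omega\}$.
\end{enumerate}
\end{assumption}

Under (a) and (b), $A$ generates a Feller process $X$ with a unique invariant law, which has a smooth positive density $\mu$ (Lemma \ref{LemProc}). Condition (c) excludes aliasing and holds automatically if $X$ is reversible. We observe $X_0,X_\Delta,\dots,X_{n\Delta}$ in the stationary regime. For $\zeta>0$ let $L^2_\zeta$ be the space of real $F\in L^2(\T^d\times\T^d)$ that vanish on $\{|x-y|<\zeta\}$. We wish to estimate
\[
J(F)=\int k_F(x)\mu(x)\,dx,\qquad k_F(x):=\int F(x,y)\nu(x,y)\,dy,
\]
uniformly over a bounded set $\cF\subseteq L^2_\zeta$.

Let $(e_\lambda)$ be the periodised Meyer wavelet basis of $L^2(\T^d)$, see Meyer (1992). The function $e_\lambda$ has a level $|\lambda|=j\ge0$ and a centre $x_\lambda$, and it is a real trigonometric polynomial of degree less than $2^{j+1}$. The constant function is included at level zero. Put $F_{\lambda\lambda'}=\scapro{F}{e_\lambda\otimes e_{\lambda'}}$.

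The estimator is based on the scalar identity $\log p=\int_0^1(1-t+tp)^{-1}(p-1)\,dt$. For a power of two $m\ge2$ let $V_1\subseteq V_2\subseteq V_3$ be the spaces of real trigonometric polynomials of degree at most $m$, $m^2$ and $m^3$ in each coordinate. Define $\hat P:V_2\to V_3$ by least squares,
\[
\hat Pg=\mathop{\rm argmin}_{f\in V_3}\sum_{k=1}^n\big(g(X_{k\Delta})-f(X_{(k-1)\Delta})\big)^2,
\]
taking the minimiser of smallest norm. We use rectangular sections because square sections of a non-normal operator can be unstable, compare Hansen (2011). With $I$ the inclusion of $V_2$ in $V_3$ and $^+$ the Moore--Penrose inverse, set
\[
\hat Ag=\frac1\Delta\int_0^1\big((1-t)I+t\hat P\big)^+(\hat Pg-g)\,dt,\qquad g\in V_1,
\]
and $\hat A=0$ if the integral does not exist. Then put
\begin{equation}\label{EqJhat}
\hat J_{n,m}(F)=\sum_{2^{|\lambda|},\,2^{|\lambda'|}<m}F_{\lambda\lambda'}\ \frac1n\sum_{k=0}^{n-1}e_\lambda(X_{k\Delta})\,(\hat Ae_{\lambda'})(X_{k\Delta}).
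\end{equation}
Let $\hat\gamma_m$ be the smallest singular value of $\hat P$, and let $\hat m$ be the largest $m$ with $m^d\le n^{1/25}\min(\hat\gamma_m,1)$, or $2$ if there is none. Our estimator is $\hat J_n=\hat J_{n,\hat m}$. It uses no knowledge of $\nu$, $\zeta$ or $\cF$. The exponents are chosen to keep the proof short and are not meant as practical advice.

The activity of the process at $x$ on the scale $2^{-j}$ is measured by
\[
\ell_j(x)=\Delta\int_{|y-x|>2^{-j}}\nu(x,y)\,dy,\qquad \ell_\lambda:=\ell_{|\lambda|}(x_\lambda).
\]
Let $\cH\subseteq L^2(\T^d\times\T^d)$ be the Hilbert space with norm
\begin{equation}\label{EqH}
\norm F_\cH^2=\sum_{\lambda,\lambda'}w(\ell_\lambda,\ell_{\lambda'})^2F_{\lambda\lambda'}^2,\qquad w(s,s'):=e^{\min(s,s')}(1+|s-s'|).
\end{equation}
Let $W$ be the isonormal Gaussian process on $\cH$. A subset of $\cH$ is a \emph{GC-set} if it is totally bounded and $W$ has a version that is uniformly continuous on it, see Dudley (1999).

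If $b$ is smooth on $\T^d\times\T^d$ and vanishes near the diagonal, then $\nu+b/\sqrt n$ satisfies Assumption \ref{Ass} for large $n$. Let $J_{b/\sqrt n}$ be its jump measure. As usual, estimators $\tilde J_n$ are called \emph{regular} over $\cF$ if, for every such $b$, the process $\sqrt n(\tilde J_n-J_{b/\sqrt n})$ converges in law in $\ell^\infty(\cF)$ under $\nu+b/\sqrt n$ to a tight limit that does not depend on $b$.

\begin{theorem}\label{Thm}
Grant Assumption \ref{Ass}, let $\zeta>0$ and let $\cF$ be a bounded subset of $L^2_\zeta$. A regular estimator over $\cF$ exists if and only if $\cF$ is a GC-set in $\cH$. In that case $\hat J_n$ is regular and
\[
\sqrt n(\hat J_n-J)\to^{\mathcal L}\G\quad\text{in }\ell^\infty(\cF),
\]
where $\G$ is a tight centred Gaussian variable with the covariance \eqref{EqCov} below. The estimator is efficient: the limit law of any regular estimator is the convolution of the law of $\G$ with another law. Moreover
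\[
\E\,\G(F)^2\sim\norm F_\cH^2,
\]
with constants that depend only on $\nu$, $\Delta$ and $\zeta$.
\end{theorem}

To describe the covariance let $P_s^*$ be the adjoint of $P_s$ in $L^2(\mu)$. We shall see that $T$ from \eqref{EqT} is an isomorphism from $L^2$ onto $\cH$. Put $v_F=\sum_{k\ge0}P_{k\Delta}(k_F-J(F))$, and for smooth $F$
\begin{equation}\label{EqXi}
\xi_F(x,y)=T^{-1}F(x,y)+v_F(y)-\int\big(T^{-1}F(x,y')+v_F(y')\big)P_\Delta(x,dy').
\end{equation}
The term $v_F$ accounts for the estimation of $\mu$. The map $F\mapsto\xi_F(X_0,X_\Delta)$ extends by continuity in mean square to $\cH\cap L^2_\zeta$, and
\begin{equation}\label{EqCov}
\E[\G(F)\G(F')]=\E[\xi_F(X_0,X_\Delta)\,\xi_{F'}(X_0,X_\Delta)].
\end{equation}

\section{Discussion}\label{SecDisc}

\subsection{The regularity conditions}

Assumption \ref{Ass}(a) allows of the order of $\log(1/r)$ jumps larger than $r$ per unit time, with no restriction on the constant. For L\'evy processes this is the regime of polynomially decaying characteristic functions, outside which the rate $1/\sqrt n$ is not available for distribution functions (Neumann and Rei\ss\ 2009; Nickl and Rei\ss\ 2012, Section 3.1). The activity may be finite in one region and infinite in another. Assumption \ref{Ass}(b) gives geometric ergodicity and makes $\nu$ an interior point of the model.

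Assumption \ref{Ass}(c) holds for every $\Delta$ in the reversible case, since $A$ is then self-adjoint in $L^2(\mu)$. In general the difference between $A$ and its transpose $A^\top$ is bounded by Lemma \ref{LemProc}, so (c) holds whenever $\Delta\norm{A-A^\top}<2\pi$. The constant $\pi$ in (c) cannot be increased. For $d=\Delta=1$ the two kernels
\[
\nu_\pm(x,y)=7\pm2\pi\sin(2\pi(y-x))
\]
satisfy (a) and (b), and both generators have spectrum $\{0,-7,-7+i\pi,-7-i\pi\}$. They have the same transition operator $P_1$ and different jump measures.

\subsection{Examples}

\begin{description}
\item[Step Processes.] If $\nu$ is smooth on all of $\T^d\times\T^d$, the $\ell_\lambda$ are bounded and $\cH=L^2$. The Donsker theorem then holds exactly over the GC-sets of $L^2$.

\item[L\'evy Processes.] Let $\nu$ depend only on $y-x$ and let $F(x,y)=f(y-x)$. Then $v_F=0$ and $\xi_F(x,y)=\Delta^{-1}(P_\Delta^{-1}f)(y-x)$. Thus \eqref{EqCov} is the periodic version of the covariance of Nickl and Rei\ss\ (2012), although $\hat J_n$ does not use the independence of the increments. For a wrapped Gamma process with shape parameter $\alpha$, Assumption \ref{Ass} holds if $\alpha\Delta<2$.

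\item[Processes of Variable Activity.] Let $a\ge0$ be any smooth function, let $\chi\ge0$ be a smooth even cut-off with small support that equals one near zero, and put
\[
\nu(x,y)=1+\chi(y-x)\frac{a(x)+a(y)}{2\Delta|S^{d-1}|\,|y-x|^d}.
\]
This kernel is symmetric, so Assumption \ref{Ass} holds, and
\begin{equation}\label{Eqa}
\lim_{j\to\infty}\frac{\ell_j(x)}{j\log2}=a(x),\qquad x\in\T^d.
\end{equation}
For a Gamma process the limit in \eqref{Eqa} is $\alpha\Delta$.
\end{description}

For distribution functions the criterion of Theorem \ref{Thm} takes the following form. Here ``holds'' means that $\cF$ is a GC-set in $\cH$. ``Fails'' means that some $F\in\cF$ lies outside $\cH$, so that even the single number $J(F)$ has no regular estimator.

\begin{proposition}\label{PropEx}
Grant Assumption \ref{Ass} and suppose that the limit \eqref{Eqa} exists. Let $I,I'\subseteq(0,1/2)$ be compact intervals.
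\begin{enumerate}
\item[(a)] (Jump sizes.) For $\cF=\{{\bf 1}\{|x-y|\ge t\}:t\in I\}$ the Donsker theorem holds if
\[
\max_{|x-y|\in I}\min(a(x),a(y))<1/2,
\]
and it fails if this maximum exceeds $1/2$.
\item[(b)] (Flux between two regions.) Let $\cF=\{{\bf 1}\{|x-x_0|\le s,\ |y-y_0|\le t\}:s\in I,\,t\in I'\}$, where the two largest closed balls are disjoint. Put $a_1=\max_{|x-x_0|\in I}a(x)$ and $a_2=\max_{|y-y_0|\in I'}a(y)$. The Donsker theorem holds if
\[
1/a_1+1/a_2>2\qquad(1/0=\infty),
\]
and it fails if $1/a_1+1/a_2<2$.
\item[(c)] (Starting points of jumps.) If $g$ is smooth and vanishes near the diagonal, the Donsker theorem always holds for $\cF=\{{\bf 1}_{[0,t]}(x)g(x,y):t\in[0,1]^d\}$.
\end{enumerate}
\end{proposition}

The thresholds do not depend on the dimension. For constant $a$ they are $1/2$ in (a) and $1$ in (b). On the thresholds themselves Theorem \ref{Thm} still applies, but one has to use the functions $\ell_j$ and not only their limit $a$.

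\subsection{Extensions and perspectives}

Theorem \ref{Thm} does not contain the theorem of Nickl and Rei\ss\ (2012), which is stated on the real line and needs far less smoothness. We have not tried to count the derivatives of $\nu$ that our proof uses. Finding the least possible smoothness, and treating unbounded state spaces, are open problems. A drift is not covered either, since the transition operator would then transport singularities along the flow. On the statistical side, the observed chain is geometrically mixing, so subsampling (Politis and Romano 1994) is a natural way to turn the theorem into confidence bands, or into a test of the hypothesis that the jumps do not depend on the state.

\section{Proof of Theorem \ref{Thm}}\label{SecProof}

Replacing $\nu$ by $\Delta\nu$ we assume $\Delta=1$. We write $P=P_1$, and $Q$ for the law of $(X_0,X_1)$, with $L^2(Q)$-norm $\norm\cdot_Q$. The letter $N$ denotes an arbitrarily large integer, on which constants may depend.

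\subsection{The Transition Operator}

\subsubsection{Wavelet matrices}

We use almost diagonal matrices (Frazier and Jawerth 1990) and Sobolev spaces of variable order (see Leopold 1991). For indices of levels $j,j'$ put
\[
\rho(\lambda,\lambda')=2^{|j-j'|}\big(1+2^{j\wedge j'}|x_\lambda-x_{\lambda'}|\big).
\]
A matrix is \emph{almost diagonal} if its entries are $O(\rho^{-N})$ for every $N$. A positive weight $(c_\lambda)$ is \emph{moderate} if $c_\lambda\lesssim\rho(\lambda,\lambda')^Cc_{\lambda'}$ for some $C$. By Schur's test an almost diagonal matrix is bounded on $\ell^2$ with any moderate weight.

Assumption \ref{Ass}(a) gives
\begin{equation}\label{EqEll}
0\le\ell_{j+1}-\ell_j\lesssim1,\qquad|\partial^\beta\ell_j|\lesssim1+j.
\end{equation}
We have $j\delta\lesssim\log(1+2^j\delta)$ for bounded $\delta\ge0$. Hence $e^{\theta\ell_\lambda}$ and $2^{|\lambda|r(x_\lambda)}$ are moderate for $\theta\in\R$ and Lipschitz $r:\T^d\to\R$. Define
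\[
\norm f_{H^{r,\theta}}^2=\sum_\lambda2^{2|\lambda|r(x_\lambda)}e^{2\theta\ell_\lambda}|\scapro f{e_\lambda}|^2,\qquad H^r:=H^{r,0}.
\]
For constant $r$, $H^r$ is the usual Sobolev space. Let $\cH^{r,r'}$ be defined by multiplying the weight $w$ in \eqref{EqH} by $2^{|\lambda|r(x_\lambda)+|\lambda'|r'(x_{\lambda'})}$. Since
\begin{equation}\label{EqW}
w(s,s')\le w(t,t')\,e^{2|s-t|+2|s'-t'|},
\end{equation}
this weight is moderate in each index, uniformly in the other.

Write $\jb u=(1+|u|^2)^{1/2}$. Let $S^r$ be the class of symbols $p$ on $\T^d\times\R^d$ with
\[
|\partial_x^\beta\partial_u^{\beta'}p(x,u)|\lesssim\jb u^{r(x)-|\beta'|+|\beta|/4}\quad\text{for all }\beta,\beta',
\]
and let $\Op(p)$ map $e^{iux}$ to $p(x,u)e^{iux}$.

\begin{lemma}\label{LemCalc}
Let $p\in S^r$ and $p'\in S^{r'}$. Then:
\begin{enumerate}
\item[(a)] $|\scapro{\Op(p)e_\lambda}{e_{\lambda'}}|\lesssim2^{|\lambda|r(x_\lambda)}\rho(\lambda,\lambda')^{-N}$, so that $\Op(p)$ maps $H^{r+r'}$ into $H^{r'}$;
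\item[(b)] $\Op(p)\Op(p')-\Op(pp')$ has a symbol in $S^{r+r'-3/4}$.
\end{enumerate}
Each bound depends on finitely many seminorms of the symbols.
\end{lemma}

\begin{proof}
(a) Let $j,j'$ be the levels. Apart from the constant basis function, $\Op(p)e_\lambda$ is the periodisation of
\[
(2\pi)^{-d}2^{jd/2}\int p(x,2^ju)e^{i2^j(x-x_\lambda)u}\hat\Psi(u)\,du,
\]
where $\hat\Psi$ is smooth and supported in an annulus. Integration by parts bounds this by a multiple of $2^{jr(x)+jd/2}(1+2^j|x-x_\lambda|)^{-N}$, and by moderation $r(x)$ may be replaced by $r(x_\lambda)$. This proves the claim for $|j-j'|\le3$. Otherwise the spectra of $e_\lambda$ and $e_{\lambda'}$ are at distance $\gtrsim2^{j\vee j'}$. Integration by parts in $\int p(x,u)e^{i(u-u')x}dx$ then gives the bound $2^{-N(j\vee j')}$, which suffices because $\rho\lesssim2^{j\vee j'}$.

(b) $S^r$ is contained in the standard class $S^{\max r}_{1,1/4}$, where the composition formula applies (Taylor 1981, Chapter II). Its terms $\partial_u^\beta p\,\partial_x^\beta p'$ lie in $S^{r+r'-3|\beta|/4}$, and the remainder has arbitrarily low constant order.
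\end{proof}

Regarding a smooth function $\phi(x)$ as a symbol, we obtain
\begin{equation}\label{EqCut}
\norm{\phi f}_{H^{r'}}\lesssim\norm f_{H^r}\qquad\text{if }r\ge r'\text{ on }\supp\phi.
\end{equation}
The same holds for $H^{r,\theta}$ and in either variable of $\cH^{r,r'}$. Multiplication by a character has norm on $\cH$ that is polynomial in the frequency. By Fourier expansion, multiplication by any smooth function of $(x,y)$ is therefore bounded on $\cH$.

Let $D$ be the diagonal operator $De_\lambda=\ell_\lambda e_\lambda$.

\begin{lemma}\label{LemProc}
Assumptions \ref{Ass}(a) and (b) imply:
\begin{enumerate}
\item[(a)] $A$ has a symbol $\psi\in S^{1/8}$, and $B:=A+D$ is almost diagonal.
\item[(b)] $A$ generates a group $(P_s)_{s\in\R}$ on $C^\infty(\T^d)$, which extends to a Feller semigroup for $s\ge0$. The map $P_s:H^{r,\theta}\to H^{r,\theta+s}$ is an isomorphism, locally uniformly in $s$.
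\item[(c)] $P(x,dy)\ge c\,dy$ for some $c>0$, and $P(x,dy)$ has a smooth density off the diagonal. The invariant law is unique and has a smooth positive density $\mu$.
\end{enumerate}
The mapping property in (b) also holds for $P_s^\top$ and $P_s^*=\mu^{-1}P_s^\top\mu$.
\end{lemma}

\begin{proof}
(a) Take $0\le\vartheta\in C_c^\infty(\R^d)$, equal to one near zero, whose integer translates sum to one. Then $A=\Op(\psi)$ with
\[
\psi(x,u)=\int_{\R^d}(e^{iuz}-1)\vartheta(z)\nu(x,x+z)\,dz.
\]
A smooth decomposition into annuli $|z|\sim2^{-k}$ gives $\psi(x,u)=\sum_{k\ge0}(g_k(x,2^{-k}u)-g_k(x,0))$. By Assumption \ref{Ass}(a) the $g_k$ and their $x$-derivatives are bounded families of Schwartz functions of the second variable, and $\sum_{k\le j}g_k(x,0)-\ell_j(x)$ is bounded in $C^\infty$. Let $\jb u\sim2^j$. The $\beta'$-th $u$-derivatives of $g_k(x,2^{-k}u)$ for $k\le j$, and of $g_k(x,2^{-k}u)-g_k(x,0)$ for $k>j$, are $O(2^{-j|\beta'|-|j-k|})$. Therefore
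\begin{equation}\label{EqPsi}
|\partial_x^\beta\partial_u^{\beta'}(\psi(x,u)+\ell_j(x))|\lesssim2^{-j|\beta'|},\qquad\jb u\sim2^j.
\end{equation}
With \eqref{EqEll} this shows $\psi\in S^{1/8}$. For $|\lambda|=j$ write
\[
Be_\lambda=\Op(\psi+\ell_j)e_\lambda+(\ell_j(x_\lambda)-\ell_j)e_\lambda.
\]
The first term only involves frequencies $\jb u\sim2^j$, so it is almost diagonal by \eqref{EqPsi} and Lemma \ref{LemCalc}. The coefficients of the second are $O((1+j)\rho^{-N})$ by the same lemma, and its $L^2$-norm is $O((1+j)2^{-j})$. The geometric mean of the two bounds proves the claim.

(b) By moderation the matrices $e^{sD}Be^{-sD}$ are almost diagonal, continuously in $s$. The equation $\Theta_s'=e^{sD}Be^{-sD}\Theta_s$, $\Theta_0=I$, thus has a unique solution, bounded on every $H^{r,\theta}$. Then $P_sf=e^{-sD}\Theta_sf$ is the unique smooth solution of $\partial_sP_sf=AP_sf$ with initial value $f$. This gives the group law and the mapping property. The argument applies equally to $A^\top=-D+B^\top$. For $s\ge0$, $P_s$ is positive by the positive maximum principle, and $P_s1=1$.

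(c) Let $c_0=\inf\nu/2$ and let $(P_s')$ belong to the kernel $\nu-c_0$. For $f\ge0$ Duhamel's formula gives
\[
Pf\ge c_0\int_0^1e^{-c_0s}\scapro{P_s'^\top1}f\,ds.
\]
Here $P_s'^\top1\ge0$, and $P_s'^\top1\to1$ uniformly as $s\to0$. Hence $P(x,dy)\ge c\,dy$, and there is a unique invariant law $\mu\ge c$. For large $|u|$ we have $\Re\psi\le-c_0$, so a high-frequency cut-off $q$ of $1/\psi$ lies in $S^{1/8}$ by \eqref{EqEll} and \eqref{EqPsi}. Then $A\Op(q)=I+K$ with $K$ of order $-1/2$. From $A^\top\mu=0$ we get $\mu=-K^\top\mu$, so $\mu$ is smooth.

Finally let $\phi,\phi'$ be smooth with disjoint supports. Choose $r=N$ on $\supp\phi$ and $r=-N$ on $\supp\phi'$. By (b) and \eqref{EqCut}, $\phi P\phi'$ maps $H^{-N}$ into $H^N$. It therefore has a smooth kernel.
\end{proof}

By (c), $P$ dominates a multiple of $\mu$. The chain is thus uniformly geometrically ergodic, and $\sum_kP^k$ is bounded on the $\mu$-centred functions in $L^2$ and in $L^\infty$. We also have $\norm\eta\lesssim\norm\eta_Q$ for functions $\eta$ of two variables.

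\subsubsection{The logarithm}

Put $L_t=(1-t)I+tP$ and $L_t^*=(1-t)I+tP^*$ for $0<t<1$. The next lemma is of the type proved by Monniaux (1999). The Fourier series argument in its proof goes back to Pr\"uss (1984).

\begin{lemma}\label{LemRes}
Let $r\ge0$ be smooth and $\theta\in\R$. Then $L_t$ is invertible on $H^{r,\theta}$, and $(1-t)L_t^{-1}$ and $tPL_t^{-1}$ are bounded there, uniformly in $t$. The same holds with $L_t^*$ and $P^*$.
\end{lemma}

\begin{proof}
We first transfer the bound for $R(z)=(z-A)^{-1}$, $|\Im z|\ge\omega$, from $L^2$ to $H^r$. For any smooth $r$, suppose that $g\in H^{r-1/2}$ and $f=(z-A)g\in H^r$. The operators $\Lambda_\eps=\Op(\jb u^{r(x)}\jb{\eps u}^{-1})$, $0\le\eps\le1$, have symbols bounded in $S^r$. For $\eps>0$, $\Lambda_\eps g\in H^{1/2}$ lies in the domain of $A$, and
\[
(z-A)\Lambda_\eps g=\Lambda_\eps f+[\Lambda_\eps,A]g.
\]
The commutators have symbols bounded in $S^{r-1/2}$ by Lemma \ref{LemCalc}(b). We apply Assumption \ref{Ass}(c) and let $\eps\to0$. Since $\Op(\jb u^{-r(x)})\Lambda_0-I$ has order $-3/4$, this gives
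\[
\norm g_{H^r}\lesssim\norm{\Lambda_0g}+\norm g_{H^{r-1/2}}\lesssim\norm f_{H^r}+\norm g_{H^{r-1/2}},
\]
uniformly in $z$. For $r\ge0$ we use this successively for $r-k/2$, starting from a $k$ with $r-k/2\le0$. It follows that $R(z)$ is uniformly bounded on $H^r$. For large $|\Im z|$ a Neumann series around $(z+D)^{-1}$ improves the bound to $O(1/|\Im z|)$.

Now let $s=(1-t)/t$ and $z_k=\log s+i\pi(2k+1)$, $k\in\Z$. For smooth $f$,
\[
R(z_k)(I+P/s)f=\int_0^1e^{-\tau z_k}P_\tau f\,d\tau.
\]
These are the Fourier coefficients of $\tau\mapsto e^{-\tau z_0}P_\tau f$ on $[0,1]$. By Dirichlet's theorem their symmetric partial sums converge to the mean of the two boundary values, which is $(f-Pf/s)/2$. Hence
\[
Y=\tfrac12I+\lim_{K\to\infty}\sum_{|k|\le K}R(z_k)
\]
satisfies $Y(I+P/s)f=f$. With $-D$ in place of $A$, the same series represents the contraction $(I+e^{-D}/s)^{-1}$ on smooth functions. The terms of the two series differ by $R(z_k)B(z_k+D)^{-1}$, whose norm on $H^r$ is $O((1+|k|)^{-2})$ uniformly in $s$. So $Y$ extends to a uniformly bounded operator on $H^r$. It commutes with $P$, and therefore $Y=(1-t)L_t^{-1}$ and $I-Y=tPL_t^{-1}$.

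Conjugation with the isomorphism $P_\theta:H^r\to H^{r,\theta}$, which commutes with $L_t$, gives the result for all $\theta$. The proof applies to $A^\top$ as well, and conjugation with $\mu$ gives the statement for $L_t^*$.
\end{proof}

Since $e^{\ell_\lambda}\lesssim2^{C|\lambda|}$, Lemmas \ref{LemProc} and \ref{LemRes} show that, uniformly in $t$,
\begin{equation}\label{EqLoss}
A,\ P,\ P^{-1},\ L_t^{-1},\ (L_t^*)^{-1}:\ H^{N+C}\to H^N,\qquad\text{with $C$ independent of }N\ge0.
\end{equation}
We may thus define $U=\int_0^1(L_t^*)^{-1}\otimes L_t^{-1}\,dt$ on smooth functions. For smooth $f,g$ we claim
\begin{equation}\label{EqLog}
\int_0^1L_t^{-1}(P-I)g\,dt=Ag,\qquad TU(f\otimes g)=UT(f\otimes g)=f\otimes g.
\end{equation}
For large $C$ the resolvents of $A$ and of $A^*=\mu^{-1}A^\top\mu$ are bounded outside the half-strip $\mathbb S=\{\Re z<C,\ |\Im z|<\omega\}$. For real $z_*>C+1$ the holomorphic functional calculus (see Haase 2006) is given on smooth functions by
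\[
\Phi(A)g=\frac1{2\pi i}\int_{\partial\mathbb S}\frac{\Phi(z)}{(z_*-z)^3}R(z)(z_*-A)^3g\,dz,
\]
where $\Phi$ is holomorphic and of at most linear growth on a slightly larger half-strip. It is multiplicative and sends $z$ to $A$ and $e^{sz}$ to $P_s$, $s\ge0$. Since $\omega<\pi$, we have $|1-t+te^z|\gtrsim1-t+t|e^z|$ there, so it sends $(1-t+te^z)^{-1}$ to $L_t^{-1}$. The scalar identities
\[
\int_0^1\frac{e^z-1}{1-t+te^z}\,dt=z,\qquad\int_0^1\!\!\int_0^1\frac{e^{sz+(1-s)z'}}{(1-t+te^z)(1-t+te^{z'})}\,ds\,dt=1
\]
hold for real $z,z'$, and by analytic continuation for $|\Im z|,|\Im z'|<\pi$. On $\partial\mathbb S$ the integrals of the absolute values are $O(1+|z|)$ and $O(1)$, respectively. So \eqref{EqLog} follows from Fubini's theorem.

\subsubsection{The range of $T$ and pseudo-locality}

\begin{proposition}\label{PropIso}
For all smooth $r,r'\ge0$, $T$ is an isomorphism from the Hilbert tensor product $H^r\otimes H^{r'}$ onto $\cH^{r,r'}$, with inverse $U$.
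\end{proposition}

\begin{proof}
Let $E_k$, $k\ge0$, be the coordinate projection on $\{\lambda:k\le\ell_\lambda<k+1\}$. It is orthogonal in every $H^r$. We apply Lemmas \ref{LemProc}(b) and \ref{LemRes} with $\theta=\pm N$, noting that $tL_t^{-1}$ maps $H^{r,\theta}$ into $H^{r,\theta-1}$. In the operator norm of $H^r$, uniformly in $s,t\in(0,1)$, this gives
\[
\norm{E_kP_sE_l}\lesssim e^{-sk}e^{-N|k-l|},\qquad\norm{E_kL_t^{-1}E_l}\lesssim\frac{e^{-N|k-l|}}{1-t+te^{-k}}.
\]
The same bounds hold for the starred operators. Moreover
\[
\int_0^1\frac{dt}{(1-t+te^{-k})(1-t+te^{-k'})}=\Big(\int_0^1e^{-sk-(1-s)k'}ds\Big)^{-1}\sim w(k,k').
\]
With $E_{kk'}=E_k\otimes E_{k'}$ we obtain on $H^r\otimes H^{r'}$
\[
w(k,k')\norm{E_{kk'}TE_{ll'}}+w(k,k')^{-1}\norm{E_{kk'}UE_{ll'}}\lesssim e^{-N(|k-l|+|k'-l'|)}.
\]
By \eqref{EqW}, $\norm F^2_{\cH^{r,r'}}\sim\sum_{k,k'}w(k,k')^2\norm{E_{kk'}F}^2_{H^r\otimes H^{r'}}$. Schur's test and \eqref{EqW} now show that $T$ and $U$ are bounded between the stated spaces. They are inverse to each other by \eqref{EqLog} and density.
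\end{proof}

The freedom in $r$ and $r'$ allows us to replace Lebesgue measure by $Q$.

\begin{proposition}\label{PropQ}
For every $\zeta>0$ and all smooth $F\in L^2_\zeta$ we have $\norm{UF}_Q\lesssim\norm F_\cH$.
\end{proposition}

\begin{proof}
Take a finite smooth partition of unity on $\T^d$ with supports of diameter at most $\zeta/10$. It suffices to bound
\[
h=(\phi_1\otimes\phi_2)\,U\big((\phi_3\otimes\phi_4)F\big)
\]
for any four of its members. We may assume that the supports of $\phi_3$ and $\phi_4$ are at distance at least $4\zeta/5$, since otherwise $h=0$. If $\phi_1$ and $\phi_2$ have disjoint supports, then $Q$ has a bounded density on $\supp h$, and Proposition \ref{PropIso} with $r=r'=0$ gives the bound.

Otherwise $\supp\phi_1\cup\supp\phi_2$ has diameter at most $\zeta/5$. Then either $\phi_2$ and $\phi_4$, or $\phi_1$ and $\phi_3$, have disjoint supports. In the first case choose a smooth $r\ge0$ with $r=d$ on $\supp\phi_2$ and $r=0$ on $\supp\phi_4$. The Sobolev embedding, \eqref{EqCut}, Proposition \ref{PropIso} and again \eqref{EqCut} give
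\[
\norm h_Q^2\le\int\sup_yh(x,y)^2\mu(x)\,dx\lesssim\norm h^2_{L^2\otimes H^d}\lesssim\norm{(\phi_3\otimes\phi_4)F}^2_{\cH^{0,r}}\lesssim\norm F_\cH^2.
\]
The second case is symmetric, because the second marginal of $Q$ is also $\mu$.
\end{proof}

\subsection{Convergence of the Finite-Dimensional Distributions}

We first consider deterministic $m=m_n$. Put
\[
\gamma_m=\min\{\norm{Pg}:g\in V_2,\ \norm g=1\},\qquad\Gamma=m^d/\gamma_m.
\]
The numbers $\gamma_m$ are nonincreasing, and $m^{-C}\lesssim\gamma_m\le1$ by \eqref{EqLoss}. We call $(m_n)$ \emph{admissible} if
\begin{equation}\label{EqAdm}
m_n\gtrsim n^\kappa\text{ for some }\kappa>0\qquad\text{and}\qquad\Gamma\lesssim n^{1/25}.
\end{equation}
A quantity is \emph{negligible} if it is $O(m^{-N})$ for every $N$. For functions this refers to every Sobolev norm. We write $\approx$ for equality up to negligible terms, uniformly in $t$ and over the unit vectors involved.

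\subsubsection{Approximation error}

Let $S_m$ be the orthogonal projection on the span of the $e_\lambda\otimes e_{\lambda'}$ in \eqref{EqJhat}, so that $\hat J_{n,m}(F)=\hat J_{n,m}(S_mF)$. The function $S_mF$ need not vanish near the diagonal. For an arbitrary smooth $G$ we therefore put
\[
k_G(x)=\int(G(x,y)-G(x,x))\nu(x,y)\,dy
\]
and define $J(G)$, $v_G$ and $\xi_G$ as in Section \ref{SecSetting}. Then $k_{f\otimes g}=fAg$ and $\norm{v_G}_\infty\lesssim\norm{k_G}_\infty\lesssim\norm G_{C^1}$. By Proposition \ref{PropIso}, $\norm{\xi_G}_\infty$ is bounded by a Sobolev norm of $G$.

Fix a smooth $\chi(x,y)$ that equals one for $|x-y|\ge\zeta/2$ and zero for $|x-y|\le\zeta/3$. Let $F\in L^2_\zeta$ with $\norm F\le1$. The kernel of $S_m$ and its derivatives decay rapidly on the scale $1/m$, so $(1-\chi)S_mF\approx0$. Since $\chi\mu\nu$ is smooth,
\begin{equation}\label{EqBias}
J(S_mF)\approx\scapro{S_mF}{\chi\mu\nu}=\scapro F{S_m(\chi\mu\nu)}\approx J(F).
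\end{equation}

\subsubsection{Main stochastic term}

For smooth $F\in L^2_{\zeta/3}$, Proposition \ref{PropQ} and $\norm{v_F}\lesssim\norm F\le\norm F_\cH$ give $\norm{\xi_F}_Q\lesssim\norm F_\cH$. The $S_m$ are contractions on $\cH$ and converge strongly to the identity. For $F\in\cH\cap L^2_\zeta$ we thus have $\chi S_mF\to F$ in $\cH$. Hence $\xi_F:=\lim_m\xi_{S_mF}$ exists in $L^2(Q)$, and
\begin{equation}\label{EqVar}
\sup_m\norm{\xi_{S_mF}}_Q\lesssim\norm F_\cH,\qquad F\in\cH\cap L^2_\zeta.
\end{equation}
Define
\[
\G_n(F)=\frac1{\sqrt n}\sum_{k=1}^n\xi_{S_mF}(X_{k-1},X_k).
\]
The summands are martingale differences, so for each $F\in\cH\cap L^2_\zeta$
\begin{equation}\label{EqLin}
\G_n(F)=\frac1{\sqrt n}\sum_{k=1}^n\xi_F(X_{k-1},X_k)+o_P(1).
\end{equation}
By the central limit theorem for stationary ergodic martingale differences, the finite-dimensional distributions of $\G_n$ converge to the Gaussian ones with covariance \eqref{EqCov}.

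\subsubsection{Remainder term}

\begin{lemma}\label{LemRem}
Let $(m_n)$ be admissible. Uniformly over $G$ in the range of $S_m$ with $\norm G\le1$,
\[
\hat J_{n,m}(G)-J(G)=\frac1n\sum_{k=1}^n\xi_G(X_{k-1},X_k)+O_P(\Gamma^7/n)\qquad\text{and}\qquad\norm{\xi_G}_\infty\lesssim\Gamma^3.
\]
\end{lemma}

\begin{proof}
Let $\Pi_2,\Pi_3$ be the orthogonal projections on $V_2,V_3$, and write $\gamma=\gamma_m$. Call a family of functions \emph{$m$-smooth} if its $H^N$-norms are $O(m^{N+C})$ with $C$ independent of $N$. Unit vectors of $V_1$ are $m$-smooth. The property is preserved by the operators in \eqref{EqLoss} and by multiplication with $\mu$. If $g$ is $m$-smooth, then $\Pi_2g\approx g$. In the same way $\Pi_3P\approx P$ on $V_2$.

\emph{The regression step.} Define $M,\hat M:V_3\to V_3$ and $\Xi:V_2\to V_3$ by $Mf=\Pi_3(\mu f)$ and
\[
\scapro f{\hat Mf'}=\frac1n\sum_{k=1}^n(ff')(X_{k-1}),\qquad\scapro f{\Xi g}=\frac1n\sum_{k=1}^nf(X_{k-1})\big(g(X_k)-Pg(X_{k-1})\big).
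\]
The spectrum of $M$ lies in $[\min\mu,\max\mu]$. In the trigonometric basis the entries of $\hat M-M$ and $\Xi$ are centred with variance $O(1/n)$. Hence
\begin{equation}\label{EqMat}
\E\norm{\hat M-M}^2+\E\norm\Xi^2\lesssim\delta_n^2,\qquad\delta_n:=m^{3d}/\sqrt n.
\end{equation}
On the event $\norm{\hat M-M}\le\min\mu/2$, the normal equations give for $\cE=\hat P-\Pi_3P:V_2\to V_3$
\begin{equation}\label{EqE}
\cE\approx\hat M^{-1}\Xi=M^{-1}\Xi+O_P(\delta_n^2).
\end{equation}

\emph{The logarithm.} Let $Z_t=\Pi_3L_t:V_2\to V_3$ and $\hat Z_t=Z_t+t\cE=(1-t)I+t\hat P$. By Lemma \ref{LemRes},
\[
\norm{L_tg}\gtrsim(1-t)\norm g+t\norm{Pg}\ge\gamma\norm g,\qquad g\in V_2.
\]
Since $\delta_n/\gamma\to0$, with probability tending to one all $Z_t$ and $\hat Z_t$ are injective, with pseudo-inverses of norm $O(1/\gamma)$. The standard perturbation bound for pseudo-inverses of full rank then gives $\norm{\hat Z_t^+-Z_t^+}\lesssim\norm\cE/\gamma^2$.

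Let $f,g\in V_1$ be unit vectors and put
\[
f_t=(L_t^*)^{-1}f,\qquad g_t=L_t^{-1}g,\qquad q_t=L_t^{-1}(Pg-g).
\]
These functions are $m$-smooth, $g-tq_t=g_t$, and $\int_0^1q_t\,dt=Ag$ by \eqref{EqLog}. From $Z_t\Pi_2g_t\approx g$ we get $\norm{g_t}\lesssim1/\gamma$. Furthermore
\[
\hat Pg-g-\hat Z_t\Pi_2q_t=\cE\Pi_2g_t+\Pi_3L_t(I-\Pi_2)q_t\approx\cE\Pi_2g_t.
\]
We apply $\hat Z_t^+$, integrate and use \eqref{EqE}:
\begin{equation}\label{EqA}
\hat Ag-\Pi_2Ag=\int_0^1Z_t^+M^{-1}\Xi\,\Pi_2g_t\,dt+O_P(\delta_n^2\gamma^{-3}).
\end{equation}
In particular the left-hand side is $O_P(\delta_n\gamma^{-2})$.

\emph{Identification of the linear term.} The function $y_t=\mu f_t$ satisfies $L_t^\top y_t=\mu f$. As $L_t^{-1}y_t$ is $m$-smooth, $y_t\approx Z_t\Pi_2L_t^{-1}y_t$, which lies in the range of $Z_t$. The orthogonal projection on this range is $Z_tZ_t^+$. For unit vectors $h\in V_3$ it follows that
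\[
\scapro{\mu f}{Z_t^+h}=\scapro{y_t}{L_tZ_t^+h}\approx\scapro{y_t}{Z_tZ_t^+h}\approx\scapro{y_t}h\approx\scapro{M\Pi_2f_t}h.
\]
Taking the supremum over $h$ shows $\norm{f_t}\lesssim1/\gamma$. Now
\[
\frac1n\sum_{k=1}^n(f\hat Ag)(X_{k-1})\approx\frac1n\sum_{k=1}^n(fAg)(X_{k-1})+\scapro{\hat Mf}{\hat Ag-\Pi_2Ag}.
\]
Replacing $\hat M$ by $M$ costs $O_P(\delta_n^2\gamma^{-2})$. By \eqref{EqA} and the preceding display, the last inner product is therefore
\[
\frac1n\sum_{k=1}^n\int_0^1f_t(X_{k-1})\big(g_t(X_k)-Pg_t(X_{k-1})\big)\,dt+O_P(\delta_n^2\gamma^{-3}).
\]
For $G=f\otimes g$ we have $UG=\int_0^1f_t\otimes g_t\,dt$ and $fAg-J(G)=v_G-Pv_G$. Comparing with \eqref{EqXi}, we find
\[
\frac1n\sum_{k=1}^n(f\hat Ag)(X_{k-1})-J(G)=\frac1n\sum_{k=1}^n\xi_G(X_{k-1},X_k)+\frac{v_G(X_0)-v_G(X_n)}n+O_P(\delta_n^2\gamma^{-3}),
\]
uniformly in $f,g$. A general $G$ has a singular value decomposition whose singular values sum to at most $m^{d/2}$. The first claim follows, because $m^{d/2}\delta_n^2\gamma^{-3}\le\Gamma^7/n$ and $\norm{v_G}_\infty\lesssim m^{d+1}\le\Gamma^2$.

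On $V_2$ we have $\norm\cdot_\infty\lesssim m^d\norm\cdot$, so $\norm{f_t}_\infty+\norm{g_t}_\infty\lesssim\Gamma$. Hence $\norm{UG}_\infty\lesssim m^{d/2}\Gamma^2$, which gives the second claim.
\end{proof}

By \eqref{EqAdm}, \eqref{EqBias} and Lemma \ref{LemRem},
\begin{equation}\label{EqRed}
\sup_{F\in\cF}\big|\sqrt n(\hat J_{n,m}(F)-J(F))-\G_n(F)\big|=o_P(1).
\end{equation}

\subsection{Tightness of the Linear Term}

Throughout this subsection $\cF$ is a GC-set in $\cH$.

\subsubsection{Comparison with a Gaussian process}

Let $Y_k\in\R^{m^{2d}}$ have the coordinates $\xi_{e_\lambda\otimes e_{\lambda'}}(X_{k-1},X_k)$, and put $\bar Y_k=n^{-1/2}\sum_{l\le k}Y_l$. Identifying $S_mF$ with its coefficient vector, we have $\G_n(F)=\scapro{S_mF}{\bar Y_n}$. By Lemma \ref{LemRem}, $|Y_k|\lesssim\Gamma^3$. Let $Z$ be centred Gaussian with covariance $\Sigma=\E[Y_1Y_1^\top]$. We claim that
\begin{equation}\label{EqWass}
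\sup\big\{|\E\phi(\bar Y_n)-\E\phi(Z)|:\phi\text{ is $1$-Lipschitz}\big\}\to0.
\end{equation}

We use Lindeberg's method. With an independent standard Gaussian vector $Z'$ and $0<\eps<1$, put
\[
\phi_k(z)=\E\phi\big(z+\sqrt{1-k/n}\,Z+\eps Z'\big).
\]
The second and third derivatives of $\phi_k$ have operator norms $O(\eps^{-1})$ and $O(\eps^{-2})$, with absolute constants. Taylor's formula and the martingale property give
\[
\E\phi_k(\bar Y_k)-\E\phi_{k-1}(\bar Y_{k-1})=\frac1{2n}\E\tr\big[\nabla^2\phi_k(\bar Y_{k-1})(Y_kY_k^\top-\Sigma)\big]+O(\Gamma^9\eps^{-2}n^{-3/2}).
\]
The trace norm of $Y_kY_k^\top-\Sigma$ is $O(\Gamma^6)$. Let $q=\lceil\log^2n\rceil$. For $k\le q$ we bound the first term by $O(\Gamma^6/(\eps n))$. For $k>q$ we replace $\bar Y_{k-1}$ by $\bar Y_{k-q}$ in it, at the cost $O(q\Gamma^9\eps^{-2}n^{-3/2})$. After conditioning on $X_0,\dots,X_{k-q}$, uniform ergodicity bounds what remains by $O(\Gamma^6e^{-cq}/(\eps n))$. Summing over $k$ and removing the smoothing yields
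\[
|\E\phi(\bar Y_n)-\E\phi(Z)|\lesssim\eps m^d+q\Gamma^9\eps^{-2}n^{-1/2}.
\]
For $\eps=n^{-1/20}$ this is $O(n^{-1/100}+qn^{-1/25})$, which proves \eqref{EqWass}.

Let $\cF_\delta=\{F-F':F,F'\in\cF,\ \norm{F-F'}_\cH\le\delta\}$. The function $z\mapsto\sup_{G\in\cF_\delta}\scapro{S_mG}z$ is $\delta$-Lipschitz. By \eqref{EqVar} the standard deviations of the increments of $G\mapsto\scapro{S_mG}Z$ are at most a constant times those of $W$. Hence \eqref{EqWass} and the Sudakov--Fernique inequality give
\[
\limsup_{n\to\infty}\E\sup_{G\in\cF_\delta}\G_n(G)\lesssim\E\sup_{G\in\cF_\delta}W(G).
\]
The set $\cF_\delta$ is symmetric, and the right-hand side tends to zero with $\delta$. So $\G_n$ is asymptotically equicontinuous on the totally bounded set $\cF$. Together with \eqref{EqLin} and \eqref{EqRed} this proves $\sqrt n(\hat J_{n,m}-J)\to^{\mathcal L}\G$ in $\ell^\infty(\cF)$ for every admissible sequence.

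\subsubsection{The data-driven resolution level}

Let $m_n$ be the largest power of two with $m^d\le\frac23n^{1/25}\gamma_m$. This sequence is admissible. Use \eqref{EqMat}, the relation $\cE\approx\hat M^{-1}\Xi$ and a union bound over $O(\log n)$ values of $m$. With probability tending to one,
\[
n^{1/25}|\hat\gamma_m-\gamma_m|\le1/4\qquad\text{for all }m\ge m_n\text{ with }m^d\le n^{1/25}.
\]
On this event $m_n$ satisfies the inequality defining $\hat m$. No $m\ge4m_n$ does, because
\[
n^{1/25}\gamma_m\le n^{1/25}\gamma_{m/2}<\tfrac32(m/2)^d\le\tfrac34m^d.
\]
The value $m=2m_n$ can satisfy it only if $m^d\le n^{1/25}\gamma_m+1/4$. Put $m_n'=2m_n$ if this holds and $m_n'=m_n$ otherwise. Then $(m_n')$ is admissible, and $\hat m\in\{m_n,m_n'\}$ with probability tending to one.

The process $\sqrt n(\hat J_{n,m_n}-\hat J_{n,m_n'})$ is asymptotically tight, and it tends to zero at each $F$ by \eqref{EqLin}. It therefore tends to zero uniformly on $\cF$. Consequently $\sqrt n(\hat J_n-J)$ converges in law to $\G$ and has the expansion \eqref{EqLin}.

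\subsection{The Information Bound}

We follow the approach through the adjoint score operator of van der Vaart (1991), which Trabs (2015) applied to L\'evy processes.

\subsubsection{Scores}

Let $b$ be smooth and vanish near the diagonal, and put $\bar b(x)=\int b(x,y)\,dy$. By Girsanov's theorem (Jacod and Shiryaev 2003, Chapter III), the law of the path on $[0,1]$ under $\nu+\theta b$, given $X_0$, has the density
\[
\prod_{0<s\le1}\Big(1+\theta\frac b\nu(X_{s-},X_s)\Big)\exp\Big(-\theta\int_0^1\bar b(X_s)\,ds\Big)
\]
with respect to its law under $\nu$. The number of nontrivial factors is dominated by a Poisson variable. Conditioning on $X_1$, we see that the perturbed transition kernel $P^\theta(x,\cdot)$ has density $1+\theta s_b(x,\cdot)+O(\theta^2)$ with respect to $P(x,\cdot)$. This expansion holds in every $L^p$, $p<\infty$, uniformly in $x$, and
\[
s_b(X_0,X_1)=\E\Big[\sum_{0<s\le1}\frac b\nu(X_{s-},X_s)-\int_0^1\bar b(X_s)\,ds\ \Big|\ X_0,X_1\Big].
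\]
If $v-Pv=f-\scapro\mu f$, then the perturbed invariant density satisfies $\scapro{\mu_\theta-\mu}f=\scapro{\mu_\theta}{(P^\theta-P)v}$. Since $\norm{(P^\theta-P)v}\lesssim|\theta|\norm v$, this gives $\norm{\mu_\theta-\mu}\lesssim|\theta|$. Applying the same identity to $f=k_F$, we obtain uniformly over bounded subsets of $L^2_\zeta$
\begin{equation}\label{EqDer}
J_{\theta b}(F)=J(F)+\theta\dot J_b(F)+O(\theta^2),\qquad\dot J_b(F)=\iint F\mu b+\scapro{1\otimes v_F}{s_b}_Q.
\end{equation}
Here and below $\mu$ stands for $\mu(x)$ in double integrals. By Taylor's formula and the ergodic theorem, the log-likelihood ratio of the observations for $\theta=n^{-1/2}$ is
\[
\frac1{\sqrt n}\sum_{k=1}^ns_b(X_{k-1},X_k)-\frac12\norm{s_b}_Q^2+o_P(1).
\]
The model is thus locally asymptotically normal.

The compensation formula and the Markov property give, for $\eta=f\otimes g$,
\begin{equation}\label{EqPalm}
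\E\Big[\eta(X_0,X_1)\sum_{0<s\le1}\frac b\nu(X_{s-},X_s)\Big]=\iint(T\eta)\,\mu b.
\end{equation}
Both sides are continuous in $\eta\in L^2(Q)$, so \eqref{EqPalm} holds on that space. Hence
\begin{equation}\label{EqAdj}
\scapro\eta{s_b}_Q=\iint(T\eta-u_\eta\otimes1)\,\mu b,\qquad u_\eta(x):=\int_0^1\E[\eta(X_0,X_1)\mid X_s=x]\,ds,
\end{equation}
and $u_\eta\in L^2$. For smooth $\eta$ the Markov property gives $u_\eta(x)=T\eta(x,x)$.

\begin{lemma}\label{LemDense}
The scores $s_b$ are dense in $L_0^2(Q)=\{\eta\in L^2(Q):\E[\eta(X_0,X_1)\mid X_0]=0\}$.
\end{lemma}

\begin{proof}
Let $\eta\in L_0^2(Q)$ be orthogonal to all scores. By \eqref{EqAdj}, $T\eta$ depends only on $x$. The operator $T$ is injective on $L^2$ and commutes with integration of the second variable against $\mu$. So $\eta=u\otimes1$ Lebesgue-almost everywhere for some $u\in L^2$. By Lemma \ref{LemProc}(c), the function $\eta'=\eta-u\otimes1$ vanishes $Q$-almost everywhere off the diagonal. It is orthogonal to all scores and $T\eta'=0$, whence $u_{\eta'}=0$.

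Apply \eqref{EqPalm} to the indicator of the diagonal. It shows that on $\{X_0=X_1\}$ the path almost surely has no jump in $[0,1]$. The generator has neither drift nor diffusion part, so the path is then constant. Therefore $u_{\eta'}(x)=\eta'(x,x)P(x,\{x\})$, and $\eta'=0$ in $L^2(Q)$. Thus $\eta=u\otimes1$, and $\eta\in L_0^2(Q)$ forces $\eta=0$.
\end{proof}

\subsubsection{Gradients}

Call $\xi\in L_0^2(Q)$ a \emph{gradient} of $F$ if $\dot J_b(F)=\scapro\xi{s_b}_Q$ for all $b$. By Lemma \ref{LemDense} there is at most one.

\begin{proposition}\label{PropGrad}
A function $F\in L^2_\zeta$ has a gradient if and only if $F\in\cH$. The gradient is then $\xi_F$, and $\norm{\xi_F}_Q\sim\norm F_\cH$.
\end{proposition}

\begin{proof}
Let $F$ be smooth and vanish near the diagonal. For $\eta=UF$ we have $T\eta=F$ and $u_\eta(x)=F(x,x)=0$. Functions of $x$ are orthogonal to the scores, so $\xi_F$ is a gradient by \eqref{EqDer} and \eqref{EqAdj}. Approximation by $\chi S_mF$ extends this to $F\in\cH\cap L^2_\zeta$, and \eqref{EqVar} gives the upper bound.

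Conversely let $\xi$ be a gradient of $F$. Formula \eqref{EqAdj} with $\eta=\xi-1\otimes v_F$ shows that
\[
F=G+u\otimes1+1\otimes u',\qquad G:=T\xi,
\]
for some $u,u'\in L^2$, where we may assume $\int u=0$. By Proposition \ref{PropIso}, $\norm G_\cH\lesssim\norm\xi\lesssim\norm\xi_Q$.

We recover $u$ and $u'$ from the values of $G$ near the diagonal. Let $\phi$ be a smooth even probability density supported in $\{|z|<\zeta\}$, and let $K$ denote convolution with $\phi$. Put
\[
g(x)=\int\phi(x-y)G(x,y)\,dy,\qquad g'(y)=\int\phi(x-y)G(x,y)\,dx.
\]
The functions $g\otimes1$ and $1\otimes g'$ are coordinate projections of $\phi(x-y)G(x,y)$, so their $\cH$-norms are $O(\norm G_\cH)$. Since $\phi(x-y)F(x,y)=0$,
\begin{equation}\label{EqUU}
u=-g-Ku',\qquad u'=-g'-Ku.
\end{equation}
Hence $(I-K^2)u=Kg'-g$. The operator $I-K^2$ is invertible on the functions of mean zero, so $\norm u+\norm{u'}\lesssim\norm G_\cH$. As $K$ maps $L^2$ into every Sobolev space, \eqref{EqUU} now bounds the $\cH$-norms of $u\otimes1$ and $1\otimes u'$. We conclude $\norm F_\cH\lesssim\norm G_\cH\lesssim\norm\xi_Q$.
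\end{proof}

\subsubsection{Conclusion of the proof}

Suppose that $\cF$ is a GC-set in $\cH$. We have proved the limit theorem under $\nu$. Asymptotic tightness persists under $\nu+b/\sqrt n$ by contiguity. By \eqref{EqLin} and Le Cam's third lemma, the limit of $\sqrt n(\hat J_n-J)(F)$ is then shifted by $\scapro{\xi_F}{s_b}_Q=\dot J_b(F)$. In view of \eqref{EqDer}, $\hat J_n$ is regular.

Conversely let $\tilde J_n$ be regular with limit $\mathbb L$, and choose $R$ with $\Pr(\sup_\cF|\mathbb L|\ge R)<1/4$. Let $\norm{s_b}_Q\le1$. The total variation distance between the laws of the observations under $\nu$ and $\nu+b/\sqrt n$ converges to that between $N(0,1)$ and $N(\norm{s_b}_Q,1)$, which is less than $1/2$. For $F\in\cF$ and large $n$ the events
\[
\{\sqrt n\,|\tilde J_n(F)-J(F)|<R\}\quad\text{and}\quad\{\sqrt n\,|\tilde J_n(F)-J_{b/\sqrt n}(F)|<R\}
\]
therefore intersect. By linearity in $b$ this gives $\sup_{F\in\cF}|\dot J_b(F)|\le2R\norm{s_b}_Q$ for all $b$. So every $F\in\cF$ has a gradient, and $\cF\subseteq\cH$ by Proposition \ref{PropGrad}.

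We have now verified local asymptotic normality and differentiability of the parameter in $\ell^\infty(\cF)$ with a continuous derivative. The convolution theorem (van der Vaart and Wellner 1996, Theorem 3.11.2) then states that $\mathbb L$ is distributed as the sum of two independent tight variables. One of them is centred Gaussian, with the covariance of the gradients in the closed span of the scores. By Lemma \ref{LemDense} and Proposition \ref{PropGrad} this variable is $\G$, which proves efficiency.

Since $\G$ is tight, $\cF$ is totally bounded and $\G$ is uniformly continuous for the metric $\norm{\xi_F-\xi_{F'}}_Q$ (ibid., Example 1.5.10). This metric is equivalent to $\norm{F-F'}_\cH$. The Sudakov--Fernique inequality gives $\E\sup_{\cF_\delta}W\lesssim\E\sup_{\cF_\delta}\G\to0$ as $\delta\to0$, so $\cF$ is a GC-set in $\cH$. Theorem \ref{Thm} is proved. \qed

\subsection{Proof of Proposition \ref{PropEx}}

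By \eqref{EqEll} the convergence in \eqref{Eqa} is uniform and $a$ is Lipschitz. For $\theta\in[0,1]$ and $\eps>0$ we have the continuous embeddings
\begin{equation}\label{EqEmb}
H^{\theta a+\eps}\otimes H^{(1-\theta)a+\eps}\ \subseteq\ \cH\ \subseteq\ H^{a-\eps}\otimes L^2+L^2\otimes H^{a-\eps}.
\end{equation}
The first follows from $\min(s,s')\le\theta s+(1-\theta)s'$. For the second, split the coefficients according to whether $\ell_\lambda\le\ell_{\lambda'}$. Let $\phi,\phi'$ be smooth, with $a>\sigma$ on $\supp\phi$ and $a>\sigma'$ on $\supp\phi'$. If $F\in\cH$, then by \eqref{EqCut} and \eqref{EqEmb} the Fourier coefficients $c(u,u')$ of $(\phi\otimes\phi')F$ satisfy
\begin{equation}\label{EqNec}
\sum_{u,u'}\min(\jb u^{2\sigma},\jb{u'}^{2\sigma'})\,|c(u,u')|^2<\infty.
\end{equation}

The families of indicator functions that occur below are bounded in $H^\sigma$ for every $\sigma<1/2$ and are H\"older continuous in their parameters in $L^2$. By interpolation they are H\"older continuous in $H^\sigma$, $\sigma<1/2$. By Dudley's entropy criterion, a H\"older image in $\cH$ of a compact subset of Euclidean space is a GC-set.

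(a) Let $F_t={\bf 1}\{|x-y|\ge t\}$ and suppose that the maximum is less than $\sigma<1/2$. Take a sufficiently fine partition of unity by products $\phi\otimes\phi'$. If the support of such a product misses $\{|x-y|\in I\}$, then $(\phi\otimes\phi')F_t$ is smooth and independent of $t$. Otherwise $a<\sigma$ on $\supp\phi$ or on $\supp\phi'$. Then \eqref{EqEmb} with $\theta=1$ or $\theta=0$ shows that multiplication by $\phi\otimes\phi'$ maps $H^{\sigma+\eps}(\T^{2d})$ into $\cH$. So $t\mapsto F_t$ is H\"older continuous in $\cH$.

If the maximum exceeds $1/2$, choose a point $(x,y)$ with $t=|x-y|\in I$ and $a(x),a(y)>1/2$, and localise there. If $F_t\in\cH$, then \eqref{EqNec} holds with $\sigma=\sigma'=1/2$. Since $F_t$ depends only on $x-y$, the coefficients $c(u,u')$ decay rapidly in $|u+u'|$. Thus $(\phi\otimes\phi')F_t\in H^{1/2}(\T^{2d})$, which is false for a function with a jump across a smooth hypersurface.

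(b) If $1/a_1+1/a_2>2$, there is $\theta\in[0,1]$ with $\theta a_1<1/2$ and $(1-\theta)a_2<1/2$. Outside any neighbourhood of $\{|x-x_0|\in I\}$ the indicator of the first ball is locally constant and independent of $s$. By \eqref{EqCut} it is therefore H\"older continuous in $H^{\theta a+\eps}$ for small $\eps$. Likewise the indicator of the second ball is H\"older continuous in $H^{(1-\theta)a+\eps}$, and \eqref{EqEmb} applies.

If $1/a_1+1/a_2<2$, choose $\sigma<a_1$ and $\sigma'<a_2$, both positive, with $1/\sigma+1/\sigma'<2$. Take the balls whose boundaries pass through points where the maxima $a_1,a_2$ are attained, and localise at these points. Then $(\phi\otimes\phi')F=f\otimes f'$, where each factor jumps across a sphere. We have $\norm{f(\cdot+h)-f}^2\lesssim|h|$, so $\tau(R):=\sum_{|u|\ge R}|\hat f(u)|^2\lesssim1/R$. For small $h$ in the normal direction the reverse inequality holds, and Parseval's identity gives $|h|\lesssim|h|^2R+\tau(R)$. Taking $|h|$ to be a small multiple of $1/R$ shows $\tau(R)\gtrsim1/R$. The same holds for $f'$. The part of the sum \eqref{EqNec} with $|u|\ge R^{1/\sigma}$ and $|u'|\ge R^{1/\sigma'}$ is thus at least of order $R^{2-1/\sigma-1/\sigma'}$, which is unbounded. Hence $F\notin\cH$.

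(c) The map $t\mapsto{\bf 1}_{[0,t]}\otimes1$ is H\"older continuous in $H^\eps\otimes H^{a+\eps}$ for $\eps<1/2$. This space is contained in $\cH$ by \eqref{EqEmb} with $\theta=0$, and multiplication by $g$ is bounded on $\cH$. \qed

\section*{References}
\begin{list}{}{\leftmargin2em\itemindent-2em\itemsep0pt}\small
\item Belomestny, D. (2011). Spectral estimation of the L\'evy density in partially observed affine models. \emph{Stochastic Process. Appl.} 121, 1217--1244.
\item Bladt, M. and S\o rensen, M. (2005). Statistical inference for discretely observed Markov jump processes. \emph{J. R. Stat. Soc. B} 67, 395--410.
\item Buchmann, B. and Gr\"ubel, R. (2003). Decompounding: an estimation problem for Poisson random sums. \emph{Ann. Statist.} 31, 1054--1074.
\item Coca, A. J. (2018). Efficient nonparametric inference for discretely observed compound Poisson processes. \emph{Probab. Theory Related Fields} 170, 475--523.
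\item Dudley, R. M. (1999). \emph{Uniform Central Limit Theorems}. Cambridge University Press.
\item Frazier, M. and Jawerth, B. (1990). A discrete transform and decompositions of distribution spaces. \emph{J. Funct. Anal.} 93, 34--170.
\item Gin\'e, E. and Nickl, R. (2008). Uniform central limit theorems for kernel density estimators. \emph{Probab. Theory Related Fields} 141, 333--387.
\item Gobet, E., Hoffmann, M. and Rei\ss, M. (2004). Nonparametric estimation of scalar diffusions based on low frequency data. \emph{Ann. Statist.} 32, 2223--2253.
\item Greenwood, P. E. and Wefelmeyer, W. (1994). Nonparametric estimators for Markov step processes. \emph{Stochastic Process. Appl.} 52, 1--16.
\item Haase, M. (2006). \emph{The Functional Calculus for Sectorial Operators}. Birkh\"auser.
\item Hansen, A. C. (2011). On the solvability complexity index, the $n$-pseudospectrum and approximations of spectra of operators. \emph{J. Amer. Math. Soc.} 24, 81--124.
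\item Jacod, J. and Shiryaev, A. N. (2003). \emph{Limit Theorems for Stochastic Processes}, 2nd edn. Springer.
\item Jongbloed, G., van der Meulen, F. H. and van der Vaart, A. W. (2005). Nonparametric inference for L\'evy-driven Ornstein--Uhlenbeck processes. \emph{Bernoulli} 11, 759--791.
\item Leopold, H.-G. (1991). On function spaces of variable order of differentiation. \emph{Forum Math.} 3, 1--21.
\item Mauroy, A. and Gon\c calves, J. (2020). Koopman-based lifting techniques for nonlinear systems identification. \emph{IEEE Trans. Automat. Control} 65, 2550--2565.
\item Meyer, Y. (1992). \emph{Wavelets and Operators}. Cambridge University Press.
\item Mies, F. (2021). Estimation of state-dependent jump activity and drift for Markovian semimartingales. \emph{J. Statist. Plann. Inference}; arXiv:1811.06351.
\item Monniaux, S. (1999). A new approach to the Dore--Venni theorem. \emph{Math. Nachr.} 204, 163--183.
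\item Neumann, M. H. and Rei\ss, M. (2009). Nonparametric estimation for L\'evy processes from low-frequency observations. \emph{Bernoulli} 15, 223--248.
\item Nickl, R. and Rei\ss, M. (2012). A Donsker theorem for L\'evy measures. \emph{J. Funct. Anal.} 263, 3306--3332.
\item Nickl, R., Rei\ss, M., S\"ohl, J. and Trabs, M. (2016). High-frequency Donsker theorems for L\'evy measures. \emph{Probab. Theory Related Fields} 164, 61--108.
\item Nickl, R. and S\"ohl, J. (2019). Bernstein--von Mises theorems for statistical inverse problems II: compound Poisson processes. \emph{Electron. J. Stat.} 13, 3513--3571.
\item Politis, D. N. and Romano, J. P. (1994). Large sample confidence regions based on subsamples under minimal assumptions. \emph{Ann. Statist.} 22, 2031--2050.
\item Pr\"uss, J. (1984). On the spectrum of $C_0$-semigroups. \emph{Trans. Amer. Math. Soc.} 284, 847--857.
\item Taylor, M. E. (1981). \emph{Pseudodifferential Operators}. Princeton University Press.
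\item Trabs, M. (2015). Information bounds for inverse problems with application to deconvolution and L\'evy models. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.} 51, 1620--1650.
\item Ueltzh\"ofer, F. A. J. (2013). On non-parametric estimation of the L\'evy kernel of Markov processes. \emph{Stochastic Process. Appl.} 123, 3663--3709.
\item van der Vaart, A. W. (1991). On differentiable functionals. \emph{Ann. Statist.} 19, 178--204.
\item van der Vaart, A. W. and Wellner, J. A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.
\end{list}

\end{document}
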